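# Variance Explained meets Forecast Skill: Sharp Bounds between Coefficients of Determination for Means, Thresholds, and Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal coefficient of determination of Gneiting and Resin covers the classical $\mathrm R^2$, the Brier skill score for threshold events, and the $\mathrm R^1$ measure of quantile regression. For auto-calibrated forecasts of an outcome with finite variance, we determine how little skill at thresholds and quantiles is compatible with a given $\mathrm R^2$. If $\mathrm R^2=(s/\sinh s)^2$, then the Brier skill score is at least
$$\frac{2s-1+e^{-2s}}{2\sinh^2 s}$$
at some threshold, and even on average under an explicit weighting. A scale mixture shows that this bound cannot be raised at any value of $\mathrm R^2$. For quantiles the sharp bound is $1-\sqrt{1-\mathrm R^2}$. Both bounds also hold in every finite sample for isotonic (CORP) fits. Conversely, an auto-calibrated forecast with Brier skill at least $b$ at all thresholds has $\mathrm R^2\ge 2b-1$, which is sharp, whereas quantile skill close to one at all levels is compatible with $\mathrm R^2$ close to zero. As a by-product we obtain the optimal Cheeger inequality for data augmentation chains.

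## 1 Introduction

Coefficients of determination are meant to put predictive performance on a common scale. Least squares regression has $\mathrm R^2$, quantile regression has $\mathrm R^1$ (Koenker and Machado, 1999), and probability forecasts are judged by the Brier skill score. Gneiting and Resin (2023) recognized these as instances of a single quantity,
$$\mathrm R^*=\frac{\mathsf{DSC}-\mathsf{MCB}}{\mathsf{UNC}},$$
built from the discrimination, miscalibration, and uncertainty components of a mean score. Their Theorem 3.6 gives conditions under which $\mathrm R^*\in[0,1]$. Later work has developed inference for score components (Dimitriadis and Puke, 2026) and extended the accompanying hierarchies of calibration (Resin et al., 2026).

For one functional at a time, the range $[0,1]$ cannot be narrowed. However, a predictive distribution supplies a mean, a probability for every threshold, and a quantile at every level, and the resulting coefficients constrain each other. In this paper we find how far the lower bound of zero can be raised for thresholds and quantiles once $\mathrm R^2$ is known. Table 1 previews the answer.

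*Table 1: Skill that an auto-calibrated forecast with a given $\mathrm R^2$ is guaranteed to reach, rounded to three decimals.*

| $\mathrm R^2$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| Brier skill, best event, from Peyre (2013) | 0.020 | 0.068 | 0.187 | 0.382 | 0.588 |
| Brier skill, best threshold (Theorem 2.3, sharp) | 0.028 | 0.089 | 0.229 | 0.438 | 0.639 |
| $\mathrm R^1$, best level (Theorem 2.7, sharp) | 0.051 | 0.134 | 0.293 | 0.500 | 0.684 |

The closest earlier results concern Cheeger inequalities (Lawler and Sokal, 1988) and comparisons of mixing coefficients (Bradley et al., 1987). The strongest one known to us is due to Peyre (2013): if all correlations between indicators from two $\sigma$-algebras are at most $\tau$, then their maximal correlation is at most $\tau(1-\log\tau)$. Applied to two copies of the outcome that are independent given the forecast, this yields
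$$\mathrm R^2\le b\,(1-\log b), \tag{1}$$
where $b$ is the supremum of the Brier skill score over all events. Peyre's theorem is sharp, but (1) is not. We replace its right-hand side by the optimal function, which is asymptotically half as large as $b\to0$, and we replace the supremum by an average over thresholds.

From Peyre's work we borrow the combination of Hoeffding's identity with the Fréchet bounds, and the idea of looking for a scale invariant extremal law. The new step is to treat a whole strip in Hoeffding's integral as one clipped forecast, with clipping levels set by integrated distribution functions. In a related line of work, Ansari and Rockel (2025) find the exact region of Spearman's correlation and the coefficient of Dette et al. (2013) and Chatterjee (2021), which is another average of Brier skill scores. Their problem is rank based and thus has fixed marginals, whereas here the law of the outcome is arbitrary.

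Section 2 proves the bounds in the population setting, constructs extremal forecasts, and derives the Cheeger inequality. It also characterizes all possible $\mathrm R^1$ curves. Section 3 treats finite samples, and Section 4 is a discussion. Supporting calculations are in the Appendix.

## 2 Skill curves, lower bounds, and extremal forecasts

### 2.1 Prediction spaces and skill curves

We consider the joint law of a real-valued outcome $Y$ and a random cumulative distribution function (CDF) $F$. We write $G$ for the CDF of $Y$, $\mu$ for its mean, and $Q_H$ for the lower quantile function of a CDF $H$.

**Assumption 2.1.** The outcome has variance $\sigma^2\in(0,\infty)$, and $F$ is *auto-calibrated*, that is, $F=\mathcal L(Y\mid F)$ almost surely.

For a CDF $H$ with mean $\mu_H$, the smallest expected pinball loss at level $\alpha\in(0,1)$ is
$$L_\alpha(H)=\min_x\int(\mathbb 1\{x\ge y\}-\alpha)(x-y)\,dH(y)=\int_0^\alpha(\mu_H-Q_H(a))\,da. \tag{2}$$
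Let $M=\mathbb E[Y\mid F]$ be the mean of $F$. Under the canonical losses, the coefficients $\mathrm R^*$ for the mean, the event $\{Y>t\}$, and the $\alpha$-quantile are
$$\mathrm R^2=\frac{\operatorname{Var}M}{\sigma^2},\qquad \mathrm B(t)=\frac{\operatorname{Var}F(t)}{G(t)(1-G(t))},\qquad \mathrm R^1(\alpha)=1-\frac{\mathbb E L_\alpha(F)}{L_\alpha(G)}.$$
Thresholds range over the set where $0<G(t)<1$. Our two lower bounds on skill use only the following consequences of Assumption 2.1.

- **(P1)** $\mathbb E[Y\mid M]=M$ and $\mathrm R^2=\operatorname{Var}M/\sigma^2$.
- **(P2)** No nondecreasing function of $M$ has Brier skill above $\mathrm B(t)$ for the event $\{Y>t\}$, or pinball skill above $\mathrm R^1(\alpha)$ at level $\alpha$.

Hoeffding's identity (Lehmann, 1966, Lemma 2) states that for $X$ and $Y$ with finite variances
$$\operatorname{Cov}(X,Y)=\iint\operatorname{Cov}(\mathbb 1\{X>x\},\mathbb 1\{Y>t\})\,dx\,dt, \tag{3}$$
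where the integral converges absolutely. Taking $X=Y$ and splitting the plane along the diagonal shows that
$$\pi_-(t)=\frac{2}{\sigma^2}(1-G(t))\int_{-\infty}^tG(y)\,dy,\qquad \pi_+(t)=\frac{2}{\sigma^2}G(t)\int_t^\infty(1-G(y))\,dy$$
are probability densities. Their average
$$\pi(t)=\tfrac12(\pi_-(t)+\pi_+(t))=\operatorname{Cov}(Y,\mathbb 1\{Y>t\})/\sigma^2$$
is the zero bias density of Goldstein and Reinert (1997), up to centering. For a normal outcome it is the density of $Y$ itself.

**Definition 2.2.** The *average threshold skill* and the *average quantile skill* are
$$\overline{\mathrm B}=\int\mathrm B(t)\,\pi(t)\,dt\qquad\text{and}\qquad\overline{\mathrm R}{}^1=\int\mathrm R^1(G(t))\,\pi(t)\,dt.$$

The former is the skill score for the threshold-weighted continuous ranked probability score (Gneiting and Ranjan, 2011) with weight $\mathbb E[Y\mid Y>t]-\mathbb E[Y\mid Y\le t]$. Under this weight the uncertainty component is exactly $\sigma^2$.

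### 2.2 A lower bound on threshold skill

For $s>0$ let
$$h(s)=s-\tfrac12(1-e^{-2s})\qquad\text{and}\qquad\beta(s)=\frac{h(s)}{\sinh^2s}.$$
We define $\Lambda$ by $\Lambda(0)=0$, $\Lambda(1)=1$, and
$$\Lambda(\beta(s))=\Big(\frac{s}{\sinh s}\Big)^2. \tag{4}$$
Appendix A.1 shows that $\Lambda$ is a continuous, strictly increasing map of $[0,1]$ onto itself, that
$$\Lambda(b)\le1-\tfrac34(1-b)^2, \tag{5}$$
and that
$$\Lambda(b)\sim\tfrac12\,b\log(1/b)\ \text{ as } b\to0,\qquad 1-\Lambda(b)\sim\tfrac34(1-b)^2\ \text{ as } b\to1. \tag{6}$$

**Theorem 2.3.** *Under Assumption 2.1,*
$$\mathrm R^2\le\Lambda(\overline{\mathrm B}).$$
*In particular, there is a threshold $t$ with $\mathrm B(t)\ge\Lambda^{-1}(\mathrm R^2)$.*

The proof rests on a correlation inequality. For a compact interval $J=[l,r]$, let $X_J=\min(\max(X,l),r)$ denote $X$ clipped to $J$.

**Lemma 2.4.** *Let $X$ and $Y$ have finite, positive variances. Let $c:\mathbb R\to[0,1]$ be measurable and such that, for almost every $t$ and all compact intervals $J$,*
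$$\operatorname{Cov}(X_J,\mathbb 1\{Y>t\})\le\big[c(t)\,G(t)(1-G(t))\operatorname{Var}X_J\big]^{1/2}. \tag{7}$$
*Then, with $\bar c=\int c(t)\pi(t)\,dt$,*
$$\operatorname{Corr}(X,Y)\le e^{-s}+\sqrt{\bar c\,h(s)}\qquad\text{for all } s>0.$$

*Proof.* After rescaling, both variances equal one. Let $H$ be the CDF of $X$, and put
$$u(x)=\int_{-\infty}^xH(y)\,dy,\qquad v(t)=\int_{-\infty}^tG(y)\,dy.$$
By (3),
$$\int u(x)(1-H(x))\,dx=\int v(t)(1-G(t))\,dt=\tfrac12. \tag{8}$$
Let $K(x,t)$ be the integrand in (3). It vanishes almost everywhere on the set where $u(x)v(t)=0$, so we restrict attention to $u(x)>0$ and $v(t)>0$. There $u$ and $v$ are increasing bijections onto $(0,\infty)$, with $du=H\,dx$ and $dv=G\,dt$. Since $\mathbb P(X\le x,Y\le t)\le\min(H(x),G(t))$, we have the Fréchet bounds
$$K(x,t)\le H(x)(1-G(t)),\qquad K(x,t)\le G(t)(1-H(x)). \tag{9}$$

We split the integral of $K$ according to the ratio $u/v$. By (8) and (9), the two outer parts satisfy
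$$\iint_{u<e^{-s}v}K\le\int e^{-s}v(t)(1-G(t))\,dt=\tfrac12e^{-s}$$
and
$$\iint_{u>e^{s}v}K\le\int e^{-s}u(x)(1-H(x))\,dx=\tfrac12e^{-s}.$$

For the middle part, let $J(t)=\{x:e^{-s}v(t)\le u(x)\le e^sv(t)\}$, which is a compact interval. Up to an additive constant, $X_{J(t)}$ equals $\int_{J(t)}\mathbb 1\{X>x\}\,dx$. Therefore
$$\int_{J(t)}K(x,t)\,dx=\operatorname{Cov}(X_{J(t)},\mathbb 1\{Y>t\})$$
and
$$\operatorname{Var}X_{J(t)}=2\int_{J(t)}\big(u(x)-e^{-s}v(t)\big)(1-H(x))\,dx.$$
We integrate the latter against $dv/v$. As
$$\int_{e^{-s}u}^{e^su}(u-e^{-s}v)\,\frac{dv}v=(2s-1+e^{-2s})\,u=2h(s)\,u,$$
Tonelli's theorem and (8) give
$$\int\operatorname{Var}X_{J(t)}\,\frac{G(t)}{v(t)}\,dt=4h(s)\int u(x)(1-H(x))\,dx=2h(s).$$
By (7) and the Cauchy–Schwarz inequality, the middle part is thus at most
$$\Big(\int c(t)v(t)(1-G(t))\,dt\Big)^{1/2}\big(2h(s)\big)^{1/2}=\sqrt{c_-h(s)},$$
where $c_\pm=\int c(t)\pi_\pm(t)\,dt$. Altogether, $\operatorname{Corr}(X,Y)\le e^{-s}+\sqrt{c_-h(s)}$.

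Since $G$ has at most countably many jumps, the pair $(-X,-Y)$ satisfies (7) with $t\mapsto c(-t)$. Hence the same bound holds with $c_+$, and the claim follows from $\min(c_-,c_+)\le\bar c$. ∎

*Proof of Theorem 2.3.* We may assume $\mathrm R^2>0$. By (P1), $\operatorname{Corr}(M,Y)=\sqrt{\mathrm R^2}$.

We verify (7) for $X=M$ and $c=\mathrm B$, extended by zero. If the covariance in (7) is positive, the least squares line of $\mathbb 1\{Y>t\}$ on $M_J$ is a nondecreasing function of $M$. Its Brier skill is the squared correlation of the two variables, and truncating it to $[0,1]$ can only raise the skill. Thus (7) follows from (P2).

If $\overline{\mathrm B}=1$ there is nothing to prove, and $\overline{\mathrm B}=0$ is ruled out by letting $s\to\infty$ in Lemma 2.4. Otherwise choose $s$ with $\beta(s)=\overline{\mathrm B}$. Then
$$\sqrt{\mathrm R^2}\le e^{-s}+\frac{h(s)}{\sinh s}=\frac{s}{\sinh s},$$
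because $e^{-s}\sinh s=\frac12(1-e^{-2s})$. ∎

### 2.3 Extremal forecasts

The bound is approached by forecasts that know the order of magnitude of a heavy-tailed outcome.

**Example 2.5.** Fix $s>0$, $\eta\in(0,1]$, and $\theta\in(0,1)$. Let $\xi$ have density $2r$ on $(0,1)$, let $V$ be independent of $\xi$ and uniform on $[1,e^{2s}]$, and set
$$Y=\min(\xi V,\eta)^{-\theta},\qquad F=\mathcal L(Y\mid\xi).$$
This *scale mixture* forecast satisfies Assumption 2.1, and Appendix A.2 shows the following.

(a) The Brier skill score is at most $\beta(s)$ for every nontrivial event determined by $Y$.

(b) $\beta(s)-\eta^2\le\mathrm B(t)\le\beta(s)$ for all thresholds, and $\mathrm B(t)\to\beta(s)$ as $t\to\infty$.

(c) $\mathrm R^2\to(s/\sinh s)^2$ as $\theta\uparrow1$.

We now add a bound in the opposite direction. The two bounds give the exact extremes of $\mathrm R^2$ for a nearly flat skill curve.

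**Theorem 2.6.** *Under Assumption 2.1,*
$$\max\big(0,\,2\inf_t\mathrm B(t)-1\big)\le\mathrm R^2\le\Lambda\big(\sup_t\mathrm B(t)\big).$$
*For all $b\in(0,1)$ and $\varepsilon>0$ there are forecasts satisfying Assumption 2.1 with*

*(a) $b-\varepsilon\le\mathrm B(t)\le b$ for all $t$, and $\mathrm R^2\ge\Lambda(b)-\varepsilon$;*

*(b) $|\mathrm B(t)-b|\le\varepsilon$ for all $t$, and $\mathrm R^2=\max(0,2b-1)$.*

*Proof.* The upper bound and part (a) follow from Theorem 2.3 and Example 2.5.

For the lower bound, let $\delta=1-\inf_t\mathrm B(t)$ and $m=\min(G,1-G)$. Then $\mathbb E[F(t)(1-F(t))]\le\delta m(t)$ for all real $t$. For $y\le t$, the product $F(y)(1-F(t))$ is bounded by both $F(y)(1-F(y))$ and $F(t)(1-F(t))$. Applying (3) conditionally on $F$, we get
$$(1-\mathrm R^2)\,\sigma^2=\mathbb E\operatorname{Var}(Y\mid F)\le\delta\iint\min(m(y),m(t))\,dy\,dt.$$
For $a\in(0,\frac12)$, the set $\{m>a\}$ lies in $[Q_G(a),Q_G(1-a)]$. The double integral is therefore at most
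$$\int_0^{1/2}\big(Q_G(1-a)-Q_G(a)\big)^2\,da\le2\int_0^1(Q_G(a)-\mu)^2\,da=2\sigma^2.$$
Hence $1-\mathrm R^2\le2\delta$.

For part (b), let $F$ be the point mass at zero with probability $1-\kappa$. With probability $\kappa/2$ each, let $F$ put masses $(p,1-p-q,q)$ or $(q,1-p-q,p)$ on $(-1,0,1)$. Draw $Y$ from $F$. By symmetry $\mathrm B$ is constant, and
$$\mathrm R^2=\frac{(p-q)^2}{p+q},\qquad\lim_{\kappa\to0}\mathrm B=\frac{p^2+q^2}{p+q}.$$
If $b\le\frac12$, take $p=q=b$. Otherwise take $p+q=1$ and $p^2+q^2=b$. ∎

For instance, a Brier skill score near $\frac12$ at every threshold is compatible with $\mathrm R^2=0$, and also with $\mathrm R^2$ near $\Lambda(\frac12)\approx0.80$.

### 2.4 Quantile skill

For quantiles the argument is simpler, and the normal distribution is extremal.

**Theorem 2.7.** *(a) Under Assumption 2.1,*
$$\overline{\mathrm R}{}^1\ge1-\sqrt{1-\mathrm R^2}.$$
*If $M$ is normal and $F=\mathcal N(M,1)$, then $\mathrm R^1(\alpha)$ equals the right-hand side at every level.*

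*(b) For every $\varepsilon\in(0,1)$ there is a forecast satisfying Assumption 2.1 with $\mathrm R^1(\alpha)\ge1-\varepsilon$ for all $\alpha$, and $\mathrm R^2\le\varepsilon^2$.*

*Proof.* (a) Let $H$ be the CDF of the residual $Y-M$, which has variance $(1-\mathrm R^2)\sigma^2$ by (P1). The forecast $M+Q_H(\alpha)$ has expected pinball loss $L_\alpha(H)$, so (P2) gives
$$(1-\mathrm R^1(\alpha))\,L_\alpha(G)\le L_\alpha(H).$$
Let $U$ be standard uniform. By (2), $L_\alpha(H)=\operatorname{Cov}(Q_H(U),\mathbb 1\{U>\alpha\})$, and likewise for $G$. Since $U>G(t)$ if and only if $Q_G(U)>t$, we have $L_{G(t)}(G)=\sigma^2\pi(t)$. Setting $\alpha=G(t)$ and integrating over $t$ yields
$$\sigma^2\big(1-\overline{\mathrm R}{}^1\big)\le\operatorname{Cov}(Q_H(U),Q_G(U))\le\sigma^2\sqrt{1-\mathrm R^2}.$$
Among normal laws, $L_\alpha$ is proportional to the standard deviation, which gives the case of equality.

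(b) With probability $\varepsilon^4$ let $F$ be uniform on $\{\pm\varepsilon^{-2}\}$. Otherwise let $F$ be the point mass at $\varepsilon$ or at $-\varepsilon$, with equal probabilities. Draw $Y$ from $F$. Then $\mathbb EL_\alpha(F)=\varepsilon^2\min(\alpha,1-\alpha)$. As $Y$ is symmetric and $|Y|\ge\varepsilon$, we have $L_\alpha(G)\ge\varepsilon\min(\alpha,1-\alpha)$. Finally, $\operatorname{Var}M\le\varepsilon^2$ and $\sigma^2\ge1$. ∎

If $\mathrm R^2$ is unknown, just one restriction can be added to the range $[0,1]$ of the quantile coefficients.

**Proposition 2.8.** *Let $G$ have finite, positive variance. A function $r:(0,1)\to[0,1]$ is the $\mathrm R^1$ curve of an auto-calibrated forecast for an outcome with CDF $G$ if, and only if, $\ell(\alpha)=(1-r(\alpha))L_\alpha(G)$ is concave.*

*Proof.* Necessity holds because $\alpha\mapsto L_\alpha(F)$ is concave by (2).

Conversely, let $\ell$ be concave. From $0\le\ell(\alpha)\le L_\alpha(G)$ we get $\ell(0+)=\ell(1-)=0$. Hence $Q=\mu-\ell'$ is nondecreasing, has integral $\mu$, and satisfies $\int_0^\alpha Q\ge\int_0^\alpha Q_G$ for all $\alpha$. So, for $U$ standard uniform, the law of $Q(U)$ precedes $G$ in convex order.

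For two laws in convex order there is a Markov kernel $(P_x)$ that maps the smaller to the larger, such that $P_x$ has mean $x$ and is stochastically increasing in $x$ (Müller and Rüschendorf, 2001; Shaked and Shanthikumar, 2007, Theorem 3.A.4). Take such a kernel and an independent standard uniform $U'$. Let $q(a)$ be the lower $U'$-quantile of $P_{Q(a)}$, and put $Y=q(U)$ and $F=\mathcal L(Y\mid U')$.

Then $Y$ has CDF $G$ and $F$ is auto-calibrated. The random function $q$ is nondecreasing, so it agrees with $Q_F$ almost everywhere. Since $\mathbb E\,q(a)=Q(a)$, equation (2) gives $\mathbb EL_\alpha(F)=\alpha\mu-\int_0^\alpha Q=\ell(\alpha)$. ∎

### 2.5 Maximal correlation and an optimal Cheeger inequality

Let $W$ and $Z$ be random elements of standard Borel spaces, with $Z$ nondegenerate. The *data augmentation chain* moves from $Z$ to $Z'$ by drawing $W$ given $Z$ and then drawing $Z'$ from $\mathcal L(Z\mid W)$. Its spectral gap is one minus the squared maximal correlation of $W$ and $Z$ (Liu et al., 1994), namely
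$$\gamma=1-\sup_g\frac{\operatorname{Var}\mathbb E[g(Z)\mid W]}{\operatorname{Var}g(Z)}.$$
Its conductance is
$$k=\inf_A\frac{\mathbb P(Z\in A,\,Z'\notin A)}{\mathbb P(Z\in A)\,\mathbb P(Z\notin A)}.$$
The inequality of Lawler and Sokal (1988) gives $\gamma\ge k^2/8$. The bound (1) gives $\gamma\ge k+(1-k)\log(1-k)$, which behaves like $k^2/2$ for small $k$.

**Theorem 2.9.** *Every data augmentation chain satisfies*
$$\gamma\ge1-\Lambda(1-k)\ge\tfrac34k^2.$$
*For each $k\in(0,1)$ there is a chain with equality in the first inequality. The constant $\frac34$ is the best possible.*

*Proof.* Since $\mathbb P(Z\in A,Z'\in A)=\mathbb E[\mathbb P(Z\in A\mid W)^2]$, the supremum over $A$ of the Brier skill of $\mathbb P(Z\in A\mid W)$ is $1-k$. Apply Theorem 2.3 to $Y=g(Z)$ and $F=\mathcal L(Y\mid W)$, and then use (5).

For equality, choose $s$ with $\beta(s)=1-k$, and take $W=\xi$ and $Z=\min(\xi V,1)$ from Example 2.5. Properties (a) and (b) show that the conductance is $k$, and (c) gives $\gamma\le1-\Lambda(1-k)$. The last claim now follows from (6). ∎

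## 3 Empirical skill curves: The CORP approach

Consider data $(x_1,y_1),\dots,(x_n,y_n)$, where the $x_i$ are point forecasts and the outcomes $y_i$ are not all equal. The CORP approach (Dimitriadis et al., 2021; Gneiting and Resin, 2023) recalibrates by the pool-adjacent-violators algorithm, where we pool tied forecasts from the start. For means, event probabilities, and quantiles, the result minimizes the mean canonical loss over all nondecreasing functions of the forecast.

Write $\widehat{\mathrm R}{}^2$, $\widehat{\mathrm B}(t)$, and $\widehat{\mathrm R}{}^1(\alpha)$ for the resulting ratios $\mathsf{DSC}/\mathsf{UNC}$. Let $\widehat G$ and $\widehat\pi$ be the empirical CDF of the outcomes and its zero bias density.

**Theorem 3.1.** *(a) For every such sample,*
$$\int\widehat{\mathrm B}(t)\,\widehat\pi(t)\,dt\ge\Lambda^{-1}\big(\widehat{\mathrm R}{}^2\big),\qquad\int\widehat{\mathrm R}{}^1(\widehat G(t))\,\widehat\pi(t)\,dt\ge1-\sqrt{1-\widehat{\mathrm R}{}^2}.$$

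*(b) For all $b\in(0,1)$ and $\varepsilon>0$ there is a finite sample with $\max_t\widehat{\mathrm B}(t)\le b$ and $\widehat{\mathrm R}{}^2\ge\Lambda(b)-\varepsilon$.*

*Proof.* (a) We work under the empirical measure and let $M$ be the isotonic least squares fit. On each of its level sets, $M$ is the average of the outcomes, which gives (P1). A nondecreasing function of $M$ is a nondecreasing function of the forecast, which gives (P2). The proofs of Theorems 2.3 and 2.7(a) now apply unchanged.

(b) We may assume $\varepsilon<\Lambda(b)$. By Example 2.5 and the continuity of $\Lambda$, there is a forecast with $\operatorname{Corr}(M,Y)^2>\Lambda(b)-\varepsilon$ and with Brier skill at most $b'<b$ for all events determined by $Y$. Approximate $M$ and $Y$ in $L^2$ by finite-valued functions $X'$ of $M$ and $Y'$ of $Y$, closely enough that the correlation stays positive and keeps this strict inequality. By Jensen's inequality, the conditional probabilities $\mathbb P(Y'>t\mid X')$ have Brier skill at most $b'$.

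The correlation and these finitely many skill scores are continuous in the positive cell probabilities of $(X',Y')$. We can therefore make the probabilities rational while keeping the correlation inequality and keeping all skill scores below $b$. The resulting law is the empirical measure of a finite sample. In this sample, the isotonic probabilities are no better than the conditional probabilities, and the isotonic mean fit is no worse than the least squares line. ∎

Since $\mathsf{MCB}\ge0$, part (a) remains true if $\widehat{\mathrm R}{}^2$ is replaced by the coefficient $\mathrm R^*$ of the original mean forecast, provided the latter is nonnegative.

The quantile argument uses only translates of the mean fit, so it also covers linear models with an intercept. For any design matrix, some regression quantile has a Koenker–Machado $\mathrm R^1$ of at least $1-\sqrt{1-\mathrm R^2}$, where $\mathrm R^2$ comes from ordinary least squares.

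## 4 Discussion

For auto-calibrated forecasts and isotonic fits, variance explained guarantees skill at thresholds and quantiles, and we have found the exact size of this guarantee in the population setting. The proofs are constructive: the threshold skill is achieved by a clipped linear function of the mean forecast, and the quantile skill by a translate of it. For an arbitrary point forecast $X$, the results apply to $F=\mathcal L(Y\mid X)$ and thus bound the discrimination components. The raw probabilities of a miscalibrated predictive distribution can of course be much worse.

The forecasts in Example 2.5 approach the threshold bound as the variance of the outcome approaches infinity. For a prescribed outcome distribution, stronger bounds may hold. We have also not determined the sharp counterpart of $\mathrm R^2\ge2\inf_t\mathrm B(t)-1$ for isotonic fits, nor the analogue of $\Lambda$ when the Brier score is replaced by the logarithmic score.

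## References

Ansari, J. and Rockel, M. (2025). The exact region and an inequality between Chatterjee's and Spearman's rank correlations. arXiv:2506.15897.

Bradley, R. C., Bryc, W. and Janson, S. (1987). On dominations between measures of dependence. *Journal of Multivariate Analysis* 23, 312–329.

Chatterjee, S. (2021). A new coefficient of correlation. *Journal of the American Statistical Association* 116, 2009–2022.

Dette, H., Siburg, K. F. and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. *Scandinavian Journal of Statistics* 40, 21–41.

Dimitriadis, T., Gneiting, T. and Jordan, A. I. (2021). Stable reliability diagrams for probabilistic classifiers. *Proceedings of the National Academy of Sciences* 118, e2016191118.

Dimitriadis, T. and Puke, M. (2026). Statistical inference for score decompositions. arXiv:2603.04275.

Gneiting, T. and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. *Journal of Business & Economic Statistics* 29, 411–422.

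Gneiting, T. and Resin, J. (2023). Regression diagnostics meets forecast evaluation: Conditional calibration, reliability diagrams, and coefficient of determination. *Electronic Journal of Statistics* 17, 3226–3286. arXiv:2108.03210.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability* 7, 935–952.

Koenker, R. and Machado, J. A. F. (1999). Goodness of fit and related inference processes for quantile regression. *Journal of the American Statistical Association* 94, 1296–1310.

Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality. *Transactions of the American Mathematical Society* 309, 557–580.

Lehmann, E. L. (1966). Some concepts of dependence. *Annals of Mathematical Statistics* 37, 1137–1153.

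Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* 81, 27–40.

Müller, A. and Rüschendorf, L. (2001). On the optimal stopping values induced by general dependence structures. *Journal of Applied Probability* 38, 672–684.

Peyre, R. (2013). Sharp equivalence between $\rho$- and $\tau$-mixing coefficients. *Studia Mathematica* 216, 245–270.

Resin, J., Yang, L. and Gneiting, T. (2026). Hierarchies of calibration: Classification meets regression. arXiv:2606.03245.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

## Appendix A Supporting calculations for Section 2

### A.1 The function $\Lambda$

We have $h(0)=0$ and $h'(s)=2e^{-s}\sinh s$, so that
$$\beta(s)=\frac1{\sinh^2s}\int_0^s\frac{e^{-x}}{\cosh x}\,d(\sinh^2x).$$
This is a running average, with unbounded total weight, of a function that decreases strictly from one to zero. Hence $\beta$ decreases continuously and strictly from one to zero. So does $(s/\sinh s)^2$, and (4) defines an increasing homeomorphism of $[0,1]$.

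Put $x=2s$ and $f_m=\sum_{j\ge0}x^{m+2j}/(m+2j)!$. Then
$$f_2=2\sinh^2s,\qquad f_3=2(\sinh^2s-h(s)),\qquad f_4=2(\sinh^2s-s^2).$$
Thus $1-\beta(s)=f_3/f_2$ and $1-\Lambda(\beta(s))=f_4/f_2$, and (5) amounts to $f_2f_4\ge\frac34f_3^2$. This follows from the Cauchy–Schwarz inequality for series, because
$$\frac{((3+2j)!)^2}{(2+2j)!\,(4+2j)!}=\frac{3+2j}{4+2j}\ge\frac34.$$
The leading terms give $f_2f_4/f_3^2\to\frac34$ as $s\to0$. As $s\to\infty$, we have $\Lambda(\beta(s))/\beta(s)=s^2/h(s)\sim s$ and $\log(1/\beta(s))\sim2s$. This proves (6).

### A.2 Scale mixture forecast

Let $\lambda=e^{2s}$. Every event determined by $Y$, or its complement, has the form $\{\xi V\in A\}$ for a Borel set $A\subseteq(0,\eta)$. Complementation does not change the Brier skill. Writing $|\cdot|$ for Lebesgue measure, we have
$$\mathbb P(\xi V\in A\mid\xi=r)=\frac{|A\cap[r,\lambda r]|}{(\lambda-1)\,r}.$$
The right-hand side vanishes for $r\ge\eta$, so we may integrate against $2r\,dr$ over all of $(0,\infty)$. A point $z$ lies in $[r,\lambda r]$ if and only if $z/\lambda\le r\le z$. Hence the event has probability
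$$p=\frac2{\lambda-1}\int_A\Big(z-\frac z\lambda\Big)dz=\frac2\lambda\int_Az\,dz.$$
Two points $z'<z$ both lie in $[r,\lambda r]$ if and only if $z/\lambda\le r\le z'$. Therefore
$$\mathbb E\big[\mathbb P(\xi V\in A\mid\xi)^2\big]=\frac4{(\lambda-1)^2}\int_A\int_{A\cap(z/\lambda,\,z)}\log\frac{\lambda z'}z\,dz'\,dz.$$
The inner integral is at most $z(\log\lambda-1+1/\lambda)=2h(s)z$, with equality if $A$ is an interval starting at zero. Since $(\lambda-1)^2/\lambda=4\sinh^2s$, the second moment is at most $\beta(s)p$. The Brier skill is thus at most
$$\frac{\beta(s)p-p^2}{p(1-p)}=\frac{\beta(s)-p}{1-p}\le\beta(s),$$
which proves (a).

For a threshold $t\ge\eta^{-\theta}$, the event $\{Y>t\}$ corresponds to $A=(0,t^{-1/\theta})$. So $\mathrm B(t)=(\beta(s)-p)/(1-p)$ with $p=t^{-2/\theta}/\lambda\le\eta^2$. As $\mathrm B(t)\ge0$, this gives $\mathrm B(t)\ge\beta(s)-p$, and (b) follows.

For (c), note that $Y$ differs from $(\xi V)^{-\theta}$ by at most $1/\eta$, and so $M$ differs from $\xi^{-\theta}\,\mathbb EV^{-\theta}$ by at most $1/\eta$. Moreover, $\mathbb E\xi^{-2\theta}=1/(1-\theta)$ and $\mathbb E\xi^{-\theta}\le2$. Thus $\sigma^2$ is finite, and as $\theta\uparrow1$,
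$$(1-\theta)\,\sigma^2\to\mathbb EV^{-2}=\frac1\lambda,\qquad(1-\theta)\operatorname{Var}M\to(\mathbb EV^{-1})^2=\Big(\frac{\log\lambda}{\lambda-1}\Big)^2.$$
Hence $\mathrm R^2\to\lambda(\log\lambda)^2/(\lambda-1)^2=(s/\sinh s)^2$.
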